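# SUBGRADIENTS OF CONVEX SPECTRAL FUNCTIONS ON ARBITRARY IDEALS OF COMPACT OPERATORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Borwein, Read, Lewis and Zhu described the subgradients of unitarily invariant convex functions on the self-adjoint Schatten classes. We give a subdifferential formula for functions of the nonzero eigenvalues on the self-adjoint part of every ideal of compact operators. Any linear functional bounded on unitary orbits is allowed as a subgradient. This covers all subgradients of real-valued functions, and all continuous subgradients on symmetrically normed ideals, singular ones included. Simultaneous diagonalization can fail, and is replaced by an averaged asymptotic version. We also prove Fan and Lidskii inequalities on every ideal, and show that a real-valued unitarily invariant function is convex exactly when its diagonal restriction is. For such convex functions Gâteaux differentiability transfers as well, as does Fréchet differentiability when the function is continuous for a symmetric norm.

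## 1. INTRODUCTION

A function of the eigenvalues of a self-adjoint operator ought to be no harder to analyse than its restriction to diagonal operators. For matrices, this principle was established by von Neumann [17] for norms, by Davis [6] for convexity, and by Lewis [12] for conjugates and subgradients. Borwein, Read, Lewis and Zhu [3] carried it to the Schatten classes and the compact operators. Their main result [3, Theorem 5.8] concerns a unitarily invariant convex function $f$. It says that an operator $T$ in the paired class belongs to $\partial f(S)$ exactly when
$$S=U^*(\operatorname{dg}x)U,\qquad T=U^*(\operatorname{dg}y)U,\qquad y\in\partial(f\circ\operatorname{dg})(x)$$
for some unitary $U$ and sequences $x,y$. The recent axiomatic treatments [4, 9] are set in inner product spaces.

Many ideals lie outside these settings. On a nonseparable ideal a subgradient may vanish on all finite rank operators, as a Dixmier trace does. It then has no eigenvalues, and finite-dimensional approximation cannot detect it. Moreover, an invariant convex function need not respect majorization. The closest results we know in this generality treat two special classes of functions. Kalton and Sukochev [10] proved that every symmetric Banach sequence norm induces a norm on operators. Rearrangement invariant linear functionals induce traces, by the work in [7, 8].

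Here we treat general convex functions on an arbitrary ideal, without assuming monotonicity or invariance under changes of sign. Our main result, Theorem 5.3, constructs the subdifferential of a spectral function from that of its diagonal restriction, within the space of functionals bounded on unitary orbits. It rests on the fact that every such functional has a "spectrum", which is a functional on sequences.

Section 2 splits the support function of a rearrangement orbit into a linear term and two monotone terms. Section 3 uses this splitting to prove Fan and Lidskii inequalities and to transfer convexity. Spectra of functionals and conjugates are the subject of Section 4, and the subdifferential formula follows in Section 5. Section 6 carries the differentiability theorem [3, Theorem 5.9] to real-valued convex functions on every ideal. Section 7 gives applications and counterexamples.

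We first fix notation. Operators act on the complex space $\ell_2^{\mathbf C}$ with basis $(e^j)$, and $\operatorname{dg}x$ is the diagonal operator with diagonal $x$. A *rearrangement* of $x$ is a sequence $x\circ\pi$, where $\pi$ is a bijection of $\mathbf N$.

**Assumption 1:** $J$ is a nonzero rearrangement invariant subspace of the real space $c_0$, and $x\in J$ whenever $|x|\le|z|$ with $z\in J$. The space $\mathcal J$ consists of the operators $U^*(\operatorname{dg}x)U$ with $x\in J$ and $U$ unitary.

By Calkin's theorem [5], the spaces $\mathcal J$ are precisely the self-adjoint parts of the nonzero proper two-sided ideals of bounded operators. No topology is assumed. A *symmetric norm* on $J$ is a rearrangement invariant norm for which $|x|\le|z|$ implies $\|x\|\le\|z\|$.

Write $x\sim z$ if each nonzero number occurs equally often in $x$ and $z$. If both sequences also have infinitely many zeros, they are rearrangements of each other. Splitting an infinite support into two infinite parts shows that $J$ is closed under $\sim$. A function is *symmetric* if it is constant on $\sim$-classes. We put $x\oplus z=(x_1,z_1,x_2,z_2,\dots)$, and $D_mx$ repeats each entry of $x$ exactly $m$ times. The positive cone of $J$ is $J_+$.

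For compact $T\ge0$, let $\mu(T)$ be the decreasing sequence of min-max eigenvalues. For $x\in J_+$ put $x^\downarrow=\mu(\operatorname{dg}x)$. For $T\in\mathcal J$ define
$$\lambda(T)=\big(\mu_1(T_+),\,0,\,-\mu_1(T_-),\ \mu_2(T_+),\,0,\,-\mu_2(T_-),\ \dots\big).$$
The set $K=\lambda(\mathcal J)$ is a convex cone. We have $\lambda(\operatorname{dg}x)\sim x$, with equality for $x\in K$. The reserved zeros leave room for the kernel, so each $T\in\mathcal J$ admits an isometry $V$ with
$$VTV^*=\operatorname{dg}\lambda(T).\tag{1}$$
We use freely the inequalities of Weyl, Fan and Lidskii [2, Chapter III]. They involve finitely many eigenvalues at a time, and pass to compact operators by finite rank approximation.

**Definition 1.1.** Linear functionals $y$ on $J$ and $\omega$ on $\mathcal J$ are *orbit bounded* if, respectively,
$$h_y(x)=\sup_\pi y(x\circ\pi),\qquad H_\omega(x)=\sup_U\omega\big(U^*(\operatorname{dg}x)U\big)$$
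are finite for all $x\in J$. Such functionals form spaces $J^\sharp$ and $\mathcal J^\sharp$, with respect to which all conjugates and subdifferentials are taken. A function on $J$ or $\mathcal J$ is *closed convex* if it is the supremum of a nonempty family of affine functions with orbit bounded linear parts.

A real-valued invariant convex function has linear subgradients everywhere, by the Hahn–Banach theorem, and the subgradient inequality makes all of them orbit bounded. Such a function is therefore closed convex. If $J$ has a symmetric norm, continuous functionals are orbit bounded, so proper norm lower semicontinuous convex functions are closed convex too.

## 2. REARRANGEMENT INVARIANCE

Throughout this section we fix $y\in J^\sharp$ and write $h=h_y$. The function $h$ is sublinear, and
$$p(x)=h(x)+h(-x)=\sup_{\pi,\sigma}y(x\circ\pi-x\circ\sigma)$$
is a rearrangement invariant seminorm. The first lemma substitutes for continuity.

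**Lemma 2.1. (Automatic boundedness)** *For each $w\in J$, the seminorm $p$ is bounded on $\{a:|a|\le|w|\}$.*

**Proof** We first show that if $a\in J$ has infinitely many zeros, then
$$p(a1_A)\le2p(a)\quad\text{for all }A\subset\mathbf N.\tag{2}$$
Let $b',b''$ be rearrangements of $a1_A$ with infinitely many common zeros. Place a copy $c\sim a-a1_A$ in those zeros, leaving infinitely many unused. Then $b'+c$ and $b''+c$ are rearrangements of $a$, so $y(b'-b'')\le p(a)$. Given any two rearrangements of $a1_A$, there is a third having infinitely many zeros in common with each. This proves (2).

Suppose the lemma fails. Then $w$ has infinite support, which we list as $n_1,n_2,\dots$ so that $v_j=|w_{n_j}|$ decreases. Fix $k\ge1$ and put $m=2^{k+1}$. Discard the first $m$ places, which span a finite-dimensional space, and split the others into residue classes. For some $1\le r\le m$, the seminorm $p$ is unbounded on the sequences $a$ with $|a|\le|w|$ supported on $\{n_{r+mi}:i\ge1\}$.

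Since $v_{r+mi}\le v_{2^k(2i-1)}$, rearranging one of these gives a sequence $a^k$ supported on $\{2^k(2i-1):i\ge1\}$, with $|a^k|\le v$ and $p(a^k)\ge k$. These supports are disjoint sets of even integers. Hence the pointwise sum $a=\sum_ka^k$ lies in $J$, and (2) gives $k\le2p(a)$ for every $k$, a contradiction. ♣

**Lemma 2.2.** *The function $h$ is symmetric.*

**Proof** It suffices to show $y(z)\le h(x)$ when $z\sim x$ and $x$ has infinite support. Put $v=|x|^\downarrow$ and let $\varepsilon>0$. Choose an infinite subset $A$ of the support, with infinite complement in the support, so sparse that $x1_A$ has a rearrangement $a$ with $|a|\le\varepsilon v$.

Match the nonzero entries of $x$ outside $A$ with the corresponding entries of $z$, and extend this matching to a bijection of $\mathbf N$. The resulting rearrangement $x'$ of $x$ satisfies $z-x'=a'-a''$, where $a',a''$ are rearrangements of $a$. Thus $y(z)\le h(x)+p(a)$, and $p(a)=O(\varepsilon)$ by Lemma 2.1. ♣

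**Lemma 2.3.** *For $x,z\in J_+$ we have $h(x\oplus z)\le h(x+z)$ and $h(x\oplus(-z))=h(x)+h(-z)$.*

**Proof** Let $u,v\in J$ and $d_i=\theta_i(v_i-u_i)$ with $\theta_i\in[0,1]$. We claim
$$h\big((u+d)\oplus(v-d)\big)\le h(u\oplus v).$$
If every $M\theta_i$ is an integer, the argument on the left is an average of $M$ rearrangements of $u\oplus v$: in the $l$'th, swap $u_i$ and $v_i$ when $l\le M\theta_i$. In general, rounding the $\theta_i$ produces an error $a\oplus(-a)$ with $|a|\le|u-v|/M$. Since $h(a\oplus(-a))\le p(a)=O(1/M)$, the claim follows.

Moving $(x+z,0)$ to $(x,z)$ proves the first assertion. Now let $x'\sim x$ and $z'\sim z$. Moving $(x',-z')$ to $(x'-z',0)$ gives $y(x')+y(-z')\le h(x\oplus(-z))$. Taking suprema gives one half of the second assertion, and sublinearity gives the other. ♣

We next use König's edge colouring theorem, which extends to countable graphs by compactness.

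**Fact:** The edges of a bipartite multigraph with degrees at most $M$ can be partitioned into $M$ matchings.

Suppose each nonzero entry of a sequence $c$ is joined by exactly $M$ edges to places in $\mathbf N$, and each place receives at most $M$ edges. Adding up the values arriving at each place then gives a sum of $M$ sequences equivalent to $c$.

By subadditivity in $m$, the limit
$$\kappa(z)=\lim_{m\to\infty}h(D_mz)/m\in[-h(-z),h(z)]$$
exists. It is sublinear and symmetric, and $\kappa(D_mz)=m\kappa(z)$. Dilation limits of this kind are used for norms in [11, 16].

**Lemma 2.4.** *For sequences in $J$:*

(i) $h(x\oplus z)\ge h(x)+\kappa(z)$;

(ii) *if $u\oplus v\sim c\oplus c$, then $h(u)+h(v)\le2h(c)$.*

**Proof** (i) Let $M\ge3$, $x'\sim x$ and $z'\sim D_Mz$. Join each nonzero entry of $x$ by $M-2$ edges to its place in $x'$, and by one edge to each of its two places in $D_2x$. Join each nonzero entry of $z$ to its $M$ places in $z'$. The Fact gives
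$$(M-2)y(x')+y(D_2x)+y(z')\le Mh(x\oplus z).$$
Take suprema over $x',z'$, divide by $M$, and let $M\to\infty$.

(ii) Let $u'\sim u$ and $v'\sim v$. Join each nonzero entry of $c$ to the places of its two copies among the entries of $u'$ and $v'$. The Fact gives $y(u')+y(v')\le2h(c)$. ♣

A *gauge* is a symmetric, sublinear, increasing function $N:J_+\to[0,\infty)$.

**Theorem 2.5. (Decomposition)** *There are a symmetric linear functional $\tau$ on $J$ and gauges $N_\pm$ such that*
$$h(x)=\tau(x)+N_+(x_+)+N_-(x_-)\qquad(x\in J).\tag{3}$$

**Proof** For $x,z\in J_+$, Lemmas 2.3 and 2.4 give
$$h(x+z)\ge h(x)+\kappa(z).\tag{4}$$
Applying this to $D_mx$ and $D_mz$ shows that $\kappa$ is superadditive, hence additive, on $J_+$. Thus $\tau(x)=\kappa(x_+)-\kappa(x_-)$ is linear and symmetric.

On $J_+$ define $N_+(x)=h(x)-\tau(x)$ and $N_-(x)=h(-x)+\tau(x)$. Both are symmetric and sublinear, and $N_+$ is increasing by (4). Applying (4) to $-y$ gives
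$$h(-x-z)\ge h(-x)+\kappa(-z)\ge h(-x)-\tau(z),$$
so $N_-$ is increasing too. Finally, $h(x)=h(x_+)+h(-x_-)$ by Lemma 2.3. ♣

## 3. FAN AND LIDSKII TYPE INEQUALITIES

We now lift the terms of (3) to operators. The result for the linear term is known. We include the usual dyadic argument (see [7, 8]).

**Proposition 3.1.** *If $\tau$ is a symmetric linear functional on $J$, then $\tau\circ\lambda$ is linear on $\mathcal J$.*

**Proof** It suffices to prove additivity on positive operators $A,B$. Put $C=A+B$ and $d=\mu(A)+\mu(B)-\mu(C)$. Fan's maximum principle gives
$$\sum_{j\le n}\mu_j(C)\le\sum_{j\le n}\big(\mu_j(A)+\mu_j(B)\big)\le\sum_{j\le2n}\mu_j(C).$$
Hence $r_k=\sum_{j<2^{k+1}}d_j$ satisfies $0\le r_k\le2^{k+1}\mu_{2^{k+1}}(C)$, and $r_{-1}=0$. On the block $[2^k,2^{k+1})$, for $k\ge0$, let $z$ equal $2^{-k}r_k$ and let $z'$ equal $2^{-k}r_{k-1}$. Then $0\le z\le2\mu(C)$ and $z'\sim\frac12D_2z$, so $\tau(z')=\tau(z)$.

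The sequence $b=d-z+z'$ sums to zero on each block. On the $k$'th block $|b|\le w_{2^k}$, where $w=\mu(A)+\mu(B)+4\mu(C)$. Order each block so that every term added to a nonzero running sum has the opposite sign. The running sums form a sequence $s$ with $|s|\le D_2w$. Moreover $b=s-s\circ\pi$, where $\pi$ is the cyclic predecessor map in each block. Thus $\tau(d)=\tau(b)=0$. ♣

For nonnegative vectors with $v$ decreasing, write $u\prec_wv$ if, for every $l$, any $l$ entries of $u$ have sum at most that of the first $l$ entries of $v$. The next proof uses the rounding method of Shmoys and Tardos [15].

**Lemma 3.2.** *If $u\prec_wv$ in $\mathbf R^n_+$ and $M\in\mathbf N$, there are permutations $\pi_1,\dots,\pi_M$ such that*
$$u_i\le\frac1M\sum_{l=1}^Mv_{\pi_l(i)}+\frac{v_1}M\qquad(1\le i\le n).$$

**Proof** There is a doubly stochastic matrix $Q$ with $u\le Qv$ [2, Chapter II]. For each $i$, cut $(0,1]$ into consecutive left-open intervals $I_{ij}$ of lengths $Q_{ij}$. Let $g_i$ be the decreasing function equal to $v_j$ on $I_{ij}$.

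Consider the matrix with rows $(i,s)$ and columns $(j,c)$, where $1\le s,c\le M$, whose entry is the length of $I_{ij}\cap(\frac{s-1}M,\frac sM]$. It is doubly stochastic, so by Birkhoff's theorem its support contains a permutation. This assigns indices $j(i,s)$, each used $M$ times, with $v_{j(i,s)}\ge g_i(s/M)$. Therefore
$$\frac1M\sum_sv_{j(i,s)}\ge\int_0^1g_i-\frac{v_1}M\ge u_i-\frac{v_1}M.$$
König's theorem splits the assignment into $M$ permutations. ♣

The following lemma adapts the uniform majorization idea of Kalton and Sukochev [10]. We allow an error term, and we cut into blocks by the size of the entries.

**Lemma 3.3.** *Let $d,v,w\in J_+$, with $v,w$ decreasing and $d,v\le w$. Suppose that for each integer $a\ge0$ there is a sequence $\eta$, with $0\le\eta\le d$, such that*
$$(d_k-\eta_k)_{k>a}\prec_w(v_k)_{k>a},\qquad\sum_{k\ge n}\eta_k\le2aw_n\quad(n\ge1).$$
*Then $N(d)\le N(v)$ for every gauge $N$.*

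**Proof** Fix integers $1\le s<L$ and $0\le r<L$. For $j\in\mathbf Z$ put $\theta_j=2^{-r-jL}$ and $a_j=\#\{k:w_k>\theta_j\}$. The finite blocks $I_j=(a_j,a_{j+1}]$ partition the support of $w$, and $w\le\theta_j\le2^Lw$ on $I_j$. Let
$$G_r=\bigcup_j\{k:2^{-s}\theta_j<w_k\le\theta_j\}.$$
Define $v'=\min(D_3w,\theta_j)$ on $I_j$, and $v'=0$ elsewhere.

On $I_j$ use the sequence $\eta$ belonging to $a=a_j$. Then $d-\eta\prec_wv$ on this block. On $I_j\setminus G_r$, the entries of $\eta$ are at most $2^{-s}\theta_j$ and their sum is at most $2a_j2^{-s}\theta_j$. On the other hand, $v'_k=\theta_j$ for all $k\in I_j$ with $k\le3a_j$. Thus $\eta1_{\mathbf N\setminus G_r}\prec_w2^{-s}v'$ on $I_j$.

Apply Lemma 3.2 to both majorizations on every block, with a common $M$, and assemble the block permutations into bijections of $\mathbf N$. The total rounding error is at most $2^{L+1}w/M$. Since $N(v')\le3N(w)$, letting $M\to\infty$ gives
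$$N(d1_{\mathbf N\setminus G_r})\le N(v)+3\cdot2^{-s}N(w).$$
Each point of the support of $w$ belongs to exactly $s$ of the sets $G_r$. Summing over $r$ yields
$$(L-s)N(d)\le L\big(N(v)+3\cdot2^{-s}N(w)\big).$$
Let $L\to\infty$ and then $s\to\infty$. ♣

**Theorem 3.4. (Fan and Lidskii inequalities)** *Every rearrangement invariant closed convex function $\phi$ on $J$ is symmetric. For all $A,B\in\mathcal J$ it satisfies*
$$\phi\big(\lambda(A+B)\big)\le\phi\big(\lambda(A)+\lambda(B)\big),\tag{5}$$
$$\phi\big(\lambda(A+B)-\lambda(B)\big)\le\phi\big(\lambda(A)\big).\tag{6}$$

**Proof** By invariance, $\phi$ is a supremum of functions $h_y-c$. It is therefore symmetric, and we may assume $\phi=h_y$. In the decomposition (3), the term $\tau$ gives equality in (5) and (6) by Proposition 3.1. It remains to treat the gauges.

For (5), first let $A,B\ge0$. Put $d=\mu(A+B)$, $v=\mu(A)+\mu(B)$ and $w=d+v$. Removing the $a$ largest eigenvalues from each of $A$ and $B$ changes their sum by an operator of rank at most $2a$. The inequalities of Weyl and Fan then give
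$$\sum_{j\le l}d_{2a+j}\le\sum_{j\le l}v_{a+j}.$$
So Lemma 3.3 applies with $\eta_k=d_k-d_{k+a}$, and $N(d)\le N(v)$ for every gauge $N$. (This inequality is due to [10].) For general $A,B$, use $\mu((A+B)_\pm)\le\mu(A_\pm+B_\pm)$.

For (6), first let $A\ge0$, with $B$ arbitrary. Put
$$d=\lambda(A+B)-\lambda(B),\qquad v=\mu(A),\qquad w=D_3\mu(A+|B|),$$
so that $0\le d,v\le w$. Let $A'$ be $A$ with its $a$ largest eigenvalues replaced by zero, and put $\eta=\lambda(A+B)-\lambda(A'+B)$. Then $0\le\eta\le d$, and Lidskii's inequality gives $d-\eta\prec_w\mu(A')=(v_k)_{k>a}$.

Write $\beta=\mu((A+B)_+)$ and $\gamma=\mu((A'+B)_-)$. Since $A-A'$ has rank at most $a$,
$$\eta_{3k-2}\le\beta_k-\beta_{k+a},\qquad\eta_{3k-1}=0,\qquad\eta_{3k}\le\gamma_k-\gamma_{k+a}.$$
Both $\beta$ and $\gamma$ are at most $\mu(A+|B|)$, so telescoping gives $\sum_{k\ge n}\eta_k\le2aw_n$. Lemma 3.3 now yields $N(d)\le N(\mu(A))$.

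For general $A$ we split into positive and negative parts, as in [13]. We have $\lambda(A+B)-\lambda(B)=d'-d''$, where
$$d'=\lambda(B+A)-\lambda(B-A_-)\ge0,\qquad d''=\lambda(B)-\lambda(B-A_-)\ge0.$$
The positive case gives $N_+((d'-d'')_+)\le N_+(d')\le N_+(\mu(A_+))$, and likewise $N_-((d'-d'')_-)\le N_-(\mu(A_-))$. This proves (6). ♣

**Corollary 3.5. (Convexity)** *A unitarily invariant function $f$ on $\mathcal J$ is closed convex if and only if $\phi=f\circ\operatorname{dg}$ is, and then $f=\phi\circ\lambda$. In particular, a real-valued unitarily invariant $f$ is convex if and only if $\phi$ is.*

**Proof** Restriction preserves closed convexity. Conversely, if $\phi$ is closed convex then it is symmetric, so $f=\phi\circ\lambda$ is a supremum of functions $h_y\circ\lambda-c$. Each $h_y\circ\lambda$ is real-valued and invariant, and is sublinear by (5). Hence it is closed convex. ♣

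## 4. CONJUGATE FORMULAS

We need counterparts of $\lambda$ and $\operatorname{dg}$ for functionals.

**Definition 4.1.** A functional $y\in J^\sharp$ is a *spectrum* of $\omega\in\mathcal J^\sharp$ if $h_y=H_\omega$. It is *ordered* if $y=h_y$ on $K$. A *diagonal lift* of $y$ is a linear functional $\hat y$ on $\mathcal J$, invariant under conjugation by diagonal unitaries, such that $\hat y\circ\operatorname{dg}=y$ and $\hat y\le h_y\circ\lambda$.

Clearly $y$ is a spectrum of each of its diagonal lifts.

**Theorem 4.2. (Spectra and lifts)** *Every $y\in J^\sharp$ has a diagonal lift. Every $\omega\in\mathcal J^\sharp$ has an ordered spectrum $y$, and any such $y$ satisfies*
$$\omega(T)\le y(\lambda(T))\qquad(T\in\mathcal J).\tag{7}$$

**Proof** Since $h_y\circ\lambda$ is sublinear, the Hahn–Banach theorem gives extensions of $y$ from the diagonal operators that it dominates. These form a convex set, compact under pointwise convergence, on which the abelian group of diagonal unitaries acts. The Markov–Kakutani theorem provides a fixed point.

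Now put $H=H_\omega$. This function is real-valued, sublinear and rearrangement invariant, so Theorem 3.4 applies to it. In particular $\omega\le H\circ\lambda$. Let $x,z\in K$, and let $A,B$ be unitary conjugates of $\operatorname{dg}x,\operatorname{dg}z$. Then
$$\omega(A)+\omega(B)\le H(\lambda(A+B))\le H(x+z).$$
Taking suprema shows that $H$ is additive on $K$. Consequently
$$q(x)=\inf_{k\in K}\{H(x+k)-H(k)\}$$
is sublinear, with $-H(-x)\le q(x)\le H(x)$. Also $q(-k)\le-H(k)$ for $k\in K$. Any linear $y\le q$ thus satisfies $y\le H$, with equality on $K$. Since $K$ meets every $\sim$-class, Lemma 2.2 gives $h_y=H$. Inequality (7) follows from $\omega\le H\circ\lambda$. ♣

**Theorem 4.3. (Conjugacy)** *If $f:\mathcal J\to[-\infty,+\infty]$ is unitarily invariant and $y$ is a spectrum of $\omega\in\mathcal J^\sharp$, then $f^*(\omega)=(f\circ\operatorname{dg})^*(y)$.*

**Proof** Maximizing first over each orbit shows that the two sides equal $\sup_x\{H_\omega(x)-f(\operatorname{dg}x)\}$ and $\sup_x\{h_y(x)-f(\operatorname{dg}x)\}$ respectively. ♣

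## 5. THE SUBDIFFERENTIAL

As in [3], moving along a unitary orbit gives a commutation relation. We record a quantitative form.

**Lemma 5.1. (Commutativity)** *Let $g(T)=\tau(\lambda(T))+N_+(\mu(T_+))+N_-(\mu(T_-))$, where $\tau$ is symmetric and linear and $N_\pm$ are gauges. For each $S\in\mathcal J$ there is a constant $C$ with the following property. If $\omega\le g$ is linear and $\omega(S)\ge g(S)-\delta$ with $0\le\delta\le1$, then*
$$|\omega(i(RS-SR))|\le C\sqrt\delta\,\|R\|$$
*for every bounded self-adjoint $R$.*

**Proof** We may assume $\delta>0$ and $\|R\|\le1$. For $0<|t|\le1$ write $U=e^{itR}=I+itR+t^2Y$, where $\|Y\|\le1$. Then
$$USU^*-S=it(RS-SR)+t^2Z,\qquad Z=RSR+YSU^*+(I+itR)SY^*.$$
Weyl's inequalities give $\mu(Z_\pm)\le w:=4D_3\mu(|S|)$.

The complex linear extension of $\tau\circ\lambda$ is unitarily invariant, so it agrees on $WS$ and $SW$ for unitary $W$. Since $R$ is a linear combination of unitaries, it vanishes on $RS-SR$, and hence on $Z$. Therefore $|\omega(Z)|\le N_+(w)+N_-(w)$. Also $\omega(USU^*-S)\le\delta$. Now take $t=\pm\sqrt\delta$. ♣

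For each $y\in J^\sharp$ fix any diagonal lift $\hat y$. Limits and closures of functionals are taken pointwise.

**Definition 5.2.** For $S\in\mathcal J$, let $\mathcal D(S,y)$ be the set of functionals of the form
$$X\mapsto\lim_\nu\hat y(V_\nu XV_\nu^*),$$
where $(V_\nu)$ is a net of isometries such that $V_\nu SV_\nu^*\to\operatorname{dg}\lambda(S)$ in every unitarily invariant seminorm on $\mathcal J$.

By Corollary 3.5, the next theorem applies to every unitarily invariant closed convex function.

**Theorem 5.3. (Convex subgradients)** *Let $\phi:J\to(-\infty,+\infty]$ be symmetric, and let $f=\phi\circ\lambda$ be finite at $S\in\mathcal J$.*

(i) *If $y$ is an ordered spectrum of $\omega\in\mathcal J^\sharp$, then*
$$\omega\in\partial f(S)\iff y\in\partial\phi(\lambda(S))\ \text{ and }\ \omega(S)=y(\lambda(S)).$$

(ii) *The subdifferential is given by*
$$\partial f(S)=\bigcup_{y\in\partial\phi(\lambda(S))}\overline{\operatorname{conv}}\ \mathcal D(S,y),$$
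*and the union may be restricted to ordered $y$.*

**Proof** Write $x=\lambda(S)$. By Theorem 4.3,
$$f(S)+f^*(\omega)-\omega(S)=\big[\phi(x)+\phi^*(y)-y(x)\big]+\big[y(x)-\omega(S)\big].$$
Both brackets are nonnegative, by Fenchel's inequality and (7). The left side vanishes exactly when both do, which proves (i).

For (ii), let $y\in\partial\phi(x)$ and put $g=h_y\circ\lambda$. Maximizing the subgradient inequality over rearrangements gives
$$h_y(z)-y(x)\le\phi(z)-\phi(x)\qquad(z\in J).\tag{8}$$
Each $\rho\in\mathcal D(S,y)$ satisfies $\rho\le g$, because $\lambda(VXV^*)=\lambda(X)$ for an isometry $V$. It also satisfies $\rho(S)=y(x)$, because $|\hat y(X)|$ is bounded by the unitarily invariant seminorm $\max\{g(X),g(-X)\}$. These two properties pass to the closed convex hull. Together with (8), they imply $\rho(T-S)\le f(T)-f(S)$ for all $T\in\mathcal J$.

Conversely, let $\omega\in\partial f(S)$ have ordered spectrum $y$, and again put $g=h_y\circ\lambda$. By (i), $y\in\partial\phi(x)$ and $\omega(S)=g(S)$. Fix $X\in\mathcal J$. For $t>0$, use (1) to choose an isometry $V_t$ with $V_t(S+tX)V_t^*=\operatorname{dg}\lambda(S+tX)$. Then
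$$V_tSV_t^*-\operatorname{dg}x=\operatorname{dg}\big(\lambda(S+tX)-\lambda(S)\big)-tV_tXV_t^*.$$
By Corollary 3.5 and (6), any unitarily invariant seminorm $p$ takes a value at most $2tp(X)$ on this operator.

Put $\rho_t=\hat y(V_t\,\cdot\,V_t^*)$. We have $\rho_t\le g$, with equality at $S+tX$ because $y$ is ordered. Hence
$$t\omega(X)\le g(S+tX)-g(S)\le\rho_t(S+tX)-\rho_t(S)=t\rho_t(X).$$
By Tychonoff's theorem, $(\rho_t)$ has a cluster point $\rho$ as $t\downarrow0$. It belongs to $\mathcal D(S,y)$ and satisfies $\rho(X)\ge\omega(X)$. Since $X$ was arbitrary, the separation theorem places $\omega$ in $\overline{\operatorname{conv}}\,\mathcal D(S,y)$. ♣

**Remark 5.4.** In the setting of [3], let $\omega=\operatorname{tr}(T\,\cdot)$ be a subgradient of a unitarily invariant $f$ at $S$. Lemma 5.1, with $g=H_\omega\circ\lambda$ and $\delta=0$, gives $TS=ST$. For any commuting pair in that setting, write $S=U^*(\operatorname{dg}x)U$ and $T=U^*(\operatorname{dg}y)U$. The identity in [3, Theorem 2.2] says that $h_y=H_\omega$. Theorem 4.3 then shows that $T\in\partial f(S)$ exactly when $y\in\partial(f\circ\operatorname{dg})(x)$, which recovers [3, Theorem 5.8].

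## 6. DIFFERENTIABILITY

Because Theorem 5.3 involves approximate diagonalizations, uniqueness of subgradients needs a further argument. The next lemma reduces it to two conditions on sequences. Products of sequences are entrywise.

**Lemma 6.1.** *Let $N$ be a gauge and put $g(T)=N(\mu(T_+))$. Let $S\in\mathcal J$ and $\alpha=\mu(S_+)$, and let $\mathcal B\subset\mathcal J$ be a nonempty set of positive operators on which $g$ is bounded. Suppose that, as $t\downarrow0$,*

(a) $\sup_{Z\in\mathcal B}N(\alpha\oplus t\mu(Z))=N(\alpha)+o(t)$,

(b) $\sup_{\|b\|_\infty\le1}\{N(\alpha+tb\alpha)+N(\alpha-tb\alpha)\}=2N(\alpha)+o(t)$.

*Let $F_\delta$ be the set of linear $\omega\le g$ with $\omega(S)\ge g(S)-\delta$. Then*
$$\sup\{|\omega(Z)-\omega'(Z)|:\omega,\omega'\in F_\delta,\ Z\in\mathcal B\}\to0\quad\text{as }\delta\downarrow0.$$

**Proof** The function $g$ is increasing, and sublinear by (5). Every $\omega\le g$ is positive, so replacing $S$ by $S_+$ can only enlarge $F_\delta$. We therefore assume $S\ge0$. For $\omega\in F_\delta$ we have $\omega(X)\le g(S+X)-g(S)+\delta$ for all $X$.

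*Step 1: reduction to operators dominated by $S$.* Given $Z\in\mathcal B$ and $M>0$, let $Q$ be the spectral projection of $Z-MS$ for $(0,\infty)$, and let $P=I-Q$. Then $PZP\le MPSP$ and $MQSQ\le QZQ$. The first inequality gives an operator $G$ with $Z^{1/2}P=GS^{1/2}P$ and $\|G\|^2\le M$. Put $Z'=S^{1/2}G^*GS^{1/2}$, so that $PZ'P=PZP$ and $QZ'Q\le QZQ$.

For $0\le Y\in\mathcal J$, the map $R\mapsto\omega(RYR^*)^{1/2}$ is a seminorm. Applying this to $Y=Z$ and $Y=Z'$ gives
$$|\omega(Z)^{1/2}-\omega(Z')^{1/2}|\le2\,\omega(QZQ)^{1/2}.$$
From $S\le(1+t^2)PSP+(1+t^{-2})QSQ$ we obtain
$$t\,\omega(QZQ)\le N(\alpha\oplus t\mu(Z))-N(\alpha)+t^2N(\alpha)+(1+t^{-2})g(Z)/M+\delta.$$
Choose $t$ small, then $M$ large and $\delta$ small. By (a), $|\omega(Z)-\omega(Z')|$ becomes as small as we wish, uniformly over $\mathcal B$ and $F_\delta$. As $M$ is now fixed, it suffices to prove the conclusion for the operators $Y=S^{1/2}AS^{1/2}$ with $0\le A\le I$. We work on the closure of the range of $S$.

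*Step 2: distant spectral bands.* Fix $q\in(0,1)$, and let $E_j$ be the spectral projection of $S$ for $(q^{j+1},q^j]$, where $j\in\mathbf Z$. For $k\ge j+2$, the operator
$$R_{jk}=\int_0^\infty e^{-sS}E_jYE_ke^{sS}\,ds$$
satisfies $SR_{jk}-R_{jk}S=E_jYE_k$ and $\|R_{jk}\|\le q^{(k-j)/2}/(q-q^2)$. Sum first along each diagonal $k-j=m$, where the norm is the supremum of the block norms, and then over $m\ge2$. Including adjoints, we get
$$Y=i(RS-SR)+S^{1/2}(B_1+B_2-B_3)S^{1/2}.$$
Here $R$ is self-adjoint, with norm bounded in terms of $q$ alone. The operators $B_1,B_2,B_3$ are the block diagonal parts of $A$ for the families $(E_{2j}+E_{2j+1})$, $(E_{2j-1}+E_{2j})$ and $(E_j)$. By Lemma 5.1, $|\omega(i(RS-SR))|\le C_q\sqrt\delta$ on $F_\delta$.

*Step 3: block diagonal terms.* Let $B$ be one of the $B_l$. On each of its blocks, replace $S$ by the upper endpoint of the corresponding spectral interval. This gives an operator $S'$, commuting with $S$ and $B$, with $S\le S'\le q^{-2}S$. Thus $S'B=S^{1/2}LBLS^{1/2}$ for some $I\le L\le q^{-1}I$, and positivity of $\omega$ gives
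$$|\omega(S'B-S^{1/2}BS^{1/2})|\le(q^{-2}-1)N(\alpha).$$
Diagonalize $S'$ and $B$ simultaneously. For $\omega,\omega'\in F_\delta$ and $0<t<1$, monotonicity and (b) give
$$\begin{aligned}t(\omega-\omega')(S'B)&\le g(S'+tS'B)+g(S'-tS'B)-2g(S)+2\delta\\&\le q^{-2}\big(2N(\alpha)+o(t)\big)-2N(\alpha)+2\delta.\end{aligned}$$
The $o(t)$ term is independent of $q$ and $A$. Choose $t$ small, then $q$ close to $1$, and finally $\delta$ small. ♣

Recall that a real-valued convex function $\phi$ is Gâteaux differentiable at $x$ (that is, has a linear directional derivative) exactly when it has a unique subgradient there. Equivalently, the *second difference* $\phi(x+tz)+\phi(x-tz)-2\phi(x)$ is $o(t)$ for each $z$. For continuous $\phi$ on a normed space, Fréchet differentiability means that this holds uniformly for $\|z\|\le1$. Second differences are nonnegative, so these estimates pass from a sum of convex functions to each summand.

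**Theorem 6.2. (Differentiability)** *Let $f:\mathcal J\to\mathbf R$ be unitarily invariant and convex. Put $\phi=f\circ\operatorname{dg}$, and let $S=U^*(\operatorname{dg}x)U$ with $U$ unitary.*

(i) *$f$ is Gâteaux differentiable at $S$ if and only if $\phi$ is Gâteaux differentiable at $x$.*

(ii) *Suppose $\phi$ is continuous for a symmetric norm on $J$, and give $\mathcal J$ the norm $\|T\|=\|\lambda(T)\|$. Then $f$ is Fréchet differentiable at $S$ if and only if $\phi$ is Fréchet differentiable at $x$.*

**Proof** We may take $S=\operatorname{dg}x$. Both "only if" statements follow by restriction.

(i) Suppose $\partial\phi(x)=\{y\}$, and let $\omega\in\partial f(S)$. Then $\omega\circ\operatorname{dg}=y$. Put $h=H_\omega$. Maximizing the subgradient inequality over unitary orbits gives $h(x)=\omega(S)$ and $h(z)-h(x)\le\phi(z)-\phi(x)$. Thus $h$ is Gâteaux differentiable at $x$. Since $h_y\le h$, both $\omega$ and $\hat y$ are subgradients of $h\circ\lambda$ at $S$. It suffices to prove that $h\circ\lambda$ is Gâteaux differentiable at $S$, for then every $\omega\in\partial f(S)$ equals $\hat y$.

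By Theorem 4.2, $h$ has a decomposition (3) and is additive on $K$. We treat the gauge $N=N_+$; the argument for $N_-$ is the same with $-S$ in place of $S$. Since $N$ is additive on decreasing sequences, $N=N_0+N_1$, where
$$N_0(z)=\lim_{\theta\downarrow0}N((z-\theta)_+),\qquad N_1(z)=\lim_{\theta\downarrow0}N(\min(z,\theta)).$$
Both are gauges. Moreover $N_0(\min(z,\theta))\to0$ as $\theta\downarrow0$, while $N_1$ vanishes on finitely supported sequences. The functions $\psi_l(z)=N_l(z_+)$, for $l=0,1$, are Gâteaux differentiable at $x$. We show that each $\psi_l\circ\lambda$ has a unique subgradient at $S$.

A subgradient $\rho$ of $\psi_0\circ\lambda$ satisfies $0\le\rho(Z)\le N_0(\mu(Z))$ for $Z\ge0$. Hence $\rho(Z)=\lim_{\theta\downarrow0}\rho((Z-\theta I)_+)$, and $\rho$ is determined by its values on finite rank operators. There it equals $\operatorname{tr}(T\,\cdot)$ for a bounded positive $T$, which commutes with $S$ by Lemma 5.1.

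If $u$ is a unit eigenvector of $S$ for the eigenvalue $x_j$, choose a unitary $W$ commuting with $S$ such that $We^j=u$. Then $\rho(W\,\cdot\,W^*)$ is also a subgradient, so its diagonal restriction is $\psi_0'(x)$. Therefore $\langle Tu,u\rangle=\psi_0'(x)(e^j)$. This determines $T$, and hence $\rho$.

For $\psi_1$ we verify the hypotheses of Lemma 6.1, with $\mathcal B=\{Z\}$ for an arbitrary $0\le Z\in\mathcal J$. Put $w=\mu(Z)$. Condition (a) is trivial if $w$ has finite support. Otherwise choose $n_1<n_2<\cdots$ with $|x_{n_k}|\le w_k/k$. Let $z$ have entries $w_k$ in the places $n_k$, and zeros elsewhere. Since $N_1((w_k/k)_k)=0$, for $t>0$ we have
$$\psi_1(x+tz)=N_1(\alpha\oplus tw),\qquad\psi_1(x-tz)=N_1(\alpha).$$
Differentiability in the direction $z$ gives (a).

For (b), we may assume that $\alpha$ has infinite support. By convexity and uniform approximation, we need only consider $b\in\{-1,1\}^{\mathbf N}$. Put $\gamma_j=\alpha_{2j}$ and $c=(1+t)\gamma\oplus(1-t)\gamma$, where $0<t<1$. In each of $\alpha\pm tb\alpha$, delete the first entry and increase the factors $\alpha_{2j+1}$ to $\gamma_j$. The resulting sequences $u,v$ satisfy $u\oplus v\sim c\oplus c$. Lemma 2.4(ii), applied to their truncations at $\theta$, gives $N_1(u)+N_1(v)\le2N_1(c)$, since the terms in $\tau$ cancel.

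Now let $z$ equal $(-1)^k\alpha_k$ in the place of the $k$'th largest positive entry of $x$, and zero elsewhere. Both $(x\pm tz)_+$ dominate a sequence equivalent to $c$. Hence
$$N_1(\alpha+tb\alpha)+N_1(\alpha-tb\alpha)\le2N_1(c)\le\psi_1(x+tz)+\psi_1(x-tz)=2N_1(\alpha)+o(t).$$
The direction $z$ does not depend on $b$, so (b) holds. Lemma 6.1 now gives uniqueness.

(ii) The proof of Lemma 2.2 shows that $\bar x=\lambda(S)$ is a norm limit of rearrangements of $x$. By continuity and invariance, the uniform bound on second differences at $x$ also holds at $\bar x$. Let $y$ be the Fréchet derivative of $\phi$ at $\bar x$.

By (8), $h_y(\bar x)=y(\bar x)$, and $h_y$ is Fréchet differentiable at $\bar x$. Inequality (8) also shows that any ordered spectrum of $\hat y$ is a subgradient of $\phi$ at $\bar x$. Hence $y$ is ordered. By (6), $\|\lambda(S+X)-\bar x\|\le\|X\|$, so
$$f(S+X)-f(S)=h_y(\lambda(S+X))-h_y(\bar x)+o(\|X\|).$$

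Decompose $h_y$ as in (3), noting that $N_\pm\le2\|y\|\,\|\cdot\|$. As before, it suffices to consider $g(T)=N_+(\mu(T_+))$. The function $z\mapsto N_+(z_+)$ is Fréchet differentiable at $\bar x$. Directions supported on the reserved zeros of $\bar x$ give (a), with $\mathcal B$ the positive part of the unit ball. Directions $b\alpha$ in the positive places give (b).

Finally, subgradients $\omega,\omega'$ of $g$ at $S+X$ and $S-X$ lie in $F_\delta$ with $\delta=O(\|X\|)$. Lemma 6.1, applied to $X_\pm/\|X\|$, gives
$$g(S+X)+g(S-X)-2g(S)\le(\omega-\omega')(X)=o(\|X\|).$$
This completes the proof. ♣

## 7. EXAMPLES

Our first example is the normed case.

**Example 7.1.** Let $J$ carry any symmetric norm. Inequality (5) recovers the triangle inequality of [10] for $\|T\|=\|\lambda(T)\|$, and (6) gives
$$\|\lambda(A)-\lambda(B)\|\le\|A-B\|.$$
This is classical for norms that respect majorization (see [11, 14]), a hypothesis we do not need.

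If $y$ is a spectrum of $\omega$, then $\|\omega\|=\sup_{\|x\|\le1}H_\omega(x)=\|y\|$. So Theorem 5.3 remains true when both subdifferentials are taken in the norm duals. In particular it describes all supporting functionals of the unit ball, and Theorem 6.2 identifies the points of smoothness. Arazy [1] studied such questions for separable ideals.

The next two examples show why the statement in [3] has to change. Let $\operatorname{Lim}$ denote the limit along a fixed free ultrafilter on $\mathbf N$.

**Example 7.2.** *Exact diagonalization is not enough.* Let $J$ consist of the sequences with $|x|^\downarrow_k=O(1/\log(k+1))$. Put $\xi_k=(e^{2k-1}+e^{2k})/\sqrt2$ and define
$$f(T)=\operatorname{Lim}_n\frac{\log n}n\sum_{k\le n}\mu_k(T_+),\qquad\omega(T)=\operatorname{Lim}_n\frac{\log n}n\sum_{k\le n}\langle T\xi_k,\xi_k\rangle.$$
Then $f$ is sublinear and $\omega\le f$. At $S=\operatorname{dg}(1/\log(k+1))$ both equal $1$, so $\omega\in\partial f(S)$.

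Let $X$ interchange $e^{2k-1}$ and $e^{2k}$ and multiply them by $1/\log(k+1)$. Then $\omega(X)=1$. But $S$ has simple eigenvalues, so an isometry $V$ with $VSV^*=\operatorname{dg}\lambda(S)$ sends each $e^k$ to a multiple of a basis vector. A diagonal unitary then conjugates $VXV^*$ to its negative, whence $\hat y(VXV^*)=0$ for every diagonal lift. Thus exact diagonalizations miss $\omega$, even after taking closed convex hulls.

**Example 7.3.** *A lift cannot always be read from the diagonal.* Let $J$ consist of the sequences with $|x|^\downarrow_k=O(1/k)$. Let $\tau$ be the Dixmier functional, given on $J_+$ by $\operatorname{Lim}_n(\log(n+1))^{-1}\sum_{k\le n}x^\downarrow_k$. Its only diagonal lift is $\tau\circ\lambda$. Let $T=\bigoplus_kk^{-1}P_k$, where $P_k$ projects onto the constant vectors in a block of dimension $2^k$. Then $\hat\tau(T)=1$. However, the diagonal of $T$ is decreasing with partial sums $O(\log\log n)$, so $\tau$ vanishes on it.

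Finally, closedness cannot be omitted from Corollary 3.5 on any ideal larger than the finite rank operators.

**Example 7.4.** Take $x\in J$ with $x_1>x_2>\cdots>0$. Let $\phi$ be the indicator function of $C=\operatorname{conv}\{z:z\sim x\}$, which is symmetric and convex. Put $A=\operatorname{dg}x$, and obtain $B$ from $A$ by rotating the $k$'th $2\times2$ block through an angle $\vartheta_k$. The eigenvalues of $(A+B)/2$ are
$$\tfrac12(x_{2k-1}+x_{2k})\pm\tfrac12(x_{2k-1}-x_{2k})\cos\vartheta_k.$$
Choose the numbers $\cos\vartheta_k$ algebraically independent over the countable field $\mathbf Q(x_1,x_2,\dots)$. The entries of any element of $C$ generate an extension of finite transcendence degree, so $\lambda((A+B)/2)\notin C$. Thus $\phi\circ\lambda$ vanishes at $A$ and $B$ but is infinite at their midpoint.
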